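\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,fullpage,algorithm,algorithmic}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\var}{\mathrm{Var}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Lip}{\mathrm{Lip}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\eps}{\varepsilon}
\newcommand{\law}{\mathcal{L}}
\newcommand{\tpi}{\tilde{\pi}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{prop}[lemma]{Proposition}
\newtheorem{assumption}[lemma]{Assumption}
\theoremstyle{definition}
\newtheorem{example}[lemma]{Example}
\newtheorem{remark}[lemma]{Remark}

\begin{document}

\title[Subsampling is Tempering]{Subsampling is Tempering: Uncorrected Minibatch Metropolis Chains in High Dimension}
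\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The simplest approximate MCMC algorithm evaluates the Metropolis ratio on a fresh subsample at each step and applies no correction. Once the noise in the log-ratio is of order one, the usual perturbation bounds say nothing about its stationary distribution. We show that, for well-conditioned models in high dimension $d$, this distribution is a power of the posterior up to a vanishing error in total variation. The noise may be anisotropic, skewed, state dependent and much larger than the signal. Its only surviving effect is a change of temperature. After this one scalar is tuned, batches of size $n$ slightly larger than $\sqrt N$ suffice to sample the posterior of $N$ observations, and the threshold $\sqrt N$ is sharp. A subsample fixed in advance instead misses the posterior by about $\sqrt{dN/n}$ standard deviations. This answers, in high dimension, a question of Pillai and Smith on the value of resampling.
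\end{abstract}

\maketitle

\section{Introduction}

A posterior built from $N$ observations has density proportional to $e^{-NV(\theta)}$, where $V$ is an average of $N$ loss terms. An obvious way to cheapen a step of random walk Metropolis is to draw a batch of $n\ll N$ observations, estimate the change in $V$ from that batch, and accept or reject as if the estimate were exact. The resulting chain is generally not reversible, and there is no formula for its stationary distribution $\tpi$.

Pillai and Smith \cite{PS14} consider this chain as their Algorithm 3. They explain in their Section 4.4 that for small $n$ it is too far from the exact chain for perturbation theory to apply, and they study flattened variants instead. They close with two questions. Are there comparison chains that work in a wider range of circumstances? And what is gained by drawing a new batch at every step instead of keeping the first one? Their one-dimensional simulation suggests that resampling may even do harm.

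In high dimension these questions have a simple answer. A random walk proposal probes the gradient error of a batch along one random direction. It sees the length of that error but almost nothing of its shape, so the noise acts as heat. The difficulty is one of precision. Write $\pi_\beta\propto e^{-\beta V}$. Already for a Gaussian target, $\pi_\beta$ and $\pi_{\beta'}$ are nearly singular when $|\beta'/\beta-1|\gg d^{-1/2}$. The chain also needs many more than $d$ steps to relax, so small one-step errors cannot simply be added up.

\subsection{Our Contribution}

We prove three things. The first identifies $\tpi$. Let $s$ be the proposal standard deviation in each coordinate, and suppose that the noise in the log acceptance ratio is at least a constant. For well-conditioned models we show that
\begin{equation}\label{EqIntro}
\|\tpi-\pi_\beta\|_{\TV}\le C\sqrt{\log\beta}\,\Big(\sqrt{\frac{n+d}{\beta}}+\frac1{\sqrt d}+\frac{\sqrt\beta}{n}\Big)
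\quad\text{for some}\quad \beta\asymp\frac1s\sqrt{\frac nd}
\end{equation}
(Theorem \ref{ThmData}). The bound is uniform in the size of the noise. It follows from a theorem on general noisy Metropolis chains (Theorem \ref{ThmMain}), which also has a version for targets that are not log-concave (Theorem \ref{ThmLSI}). When the noise is of order one, the temperature can be read from the output: $\beta/N$ is twice the proportion of accepted moves that increase the batch loss.

The second is that adjusting one scalar removes the bias. Square the estimated Metropolis ratio. Then there is a step size for which \eqref{EqIntro} holds with $\beta=N$, so that the uncorrected chain samples the true posterior (Theorem \ref{ThmCalib}).

The third is a set of lower bounds. To sample $\pi_\beta$ to constant accuracy, a fixed subsample must have size of order $\beta d$. With resampling, batches of size $C\sqrt\beta$ suffice, and the \emph{entire run} from a warm start uses $O(\beta d\log d)$ likelihood evaluations. The batch size $\sqrt\beta$ is sharp. The cost is optimal, up to the factor $\log d$, among all algorithms that compare pairs of parameter values on fresh batches.

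For $\beta=N$ this cost is comparable to that of full-data random walk Metropolis, in agreement with the message of \cite{JPS20}. The gain that we prove is over a fixed subsample.

\subsection{Guide to the Paper}

Section \ref{SecNotation} fixes notation and lists the standard facts that we use. Section \ref{SecTech} states the results for general noise. Section \ref{SecApp} applies them to subsampling and makes the comparison with a fixed subsample. Section \ref{SecOther} treats sharpness and open questions. The proofs are in the Appendix.

\subsection{Related Literature}

The perturbation bounds in \cite{PS14,AFEB16,RS18} require the one-step error to be small compared with the inverse mixing time. Second-order bounds such as those in \cite{LSZ26} tolerate errors of roughly the square root of that size. Neither requirement is met here.

The idea that noise can play the role of temperature is not new. Ball, Fink and Bowler \cite{BFB03} observed that greedy acceptance with Gaussian errors of a fixed variance approximates a thermal acceptance rule. Their constant reappears in \eqref{EqBetaStar}. Tempering effects of subsampling are reported empirically in \cite{BDH17}. The methods of \cite{CD99,SPCC16} correct for Gaussian noise of known or estimated variance. The minibatch samplers of \cite{LW17,WWW22,ZT26} target approximately tempered posteriors by keeping the batch, or its estimate, as part of the state. Their invariant laws are then explicit by construction. We know of no earlier theorem that identifies the stationary law of the uncorrected chain, in total variation, when the noise is not small.

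Other algorithms remove the bias through Poisson estimators or related devices \cite{ZCD20,GLL22,CCDR26}. Under suitable bounds on the noise they reach much higher accuracy than \eqref{EqIntro}, and we do not claim to improve on their complexity.

Our proof borrows several ideas. The Gaussian behaviour of random projections is classical \cite{DF84}. The comparison of random walk Metropolis with a Langevin diffusion is central to \cite{RGG97}, and \cite{JLM15} obtains a limit with self-consistent coefficients for the exact chain on product targets. Transport couplings of noisy increments with Gaussian ones are used for stochastic gradient Langevin dynamics in \cite{PW26}. Our passage from Wasserstein distance to total variation adapts the shifting argument of Altschuler and Chewi \cite{AC24}.

\section{Notation}\label{SecNotation}

We write $|\cdot|$ for the Euclidean and operator norms, $\|X\|_2=(\E|X|^2)^{1/2}$, and $\law(X)$ for the law of $X$. The standard Gaussian measure on $\R^d$ is $\gamma$, and $\varphi,\Phi$ are the standard normal density and distribution function. The quadratic Wasserstein distance is $W_2$ and relative entropy is $\KL$. We recall that
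\[
2\|\mu'-\mu\|_{\TV}^2\le\KL(\mu'\|\mu)\le\var_\mu(d\mu'/d\mu).
\]
Our assumptions involve a constant $\kappa\ge2$. The letters $c,C$ denote positive constants that depend only on $\kappa$ and may change between occurrences, and the same holds for $O(\cdot)$ and $\asymp$. In each statement, $C_0$ is a sufficiently large constant depending only on $\kappa$.

Let $\mu$ be a probability density with $\nabla\log\mu$ Lipschitz, and let $P_t$ be the semigroup of the Langevin diffusion $dY_t=\frac12\nabla\log\mu(Y_t)\,dt+dB_t$. We say that $\mu$ satisfies $\mathrm{LSI}(A)$ if $\KL(\mu'\|\mu)\le\frac A2\int|\nabla\log(d\mu'/d\mu)|^2d\mu'$ for all $\mu'$. This holds when $-\log\mu$ is $A^{-1}$-strongly convex, and it implies \cite{BGL14,OV00}
\begin{equation}\label{EqLSI}
W_2(\mu',\mu)^2\le2A\,\KL(\mu'\|\mu),\quad \var_\mu f\le A\,\Lip(f)^2,\quad \KL(\mu'P_t\|\mu)\le e^{-t/A}\KL(\mu'\|\mu).
\end{equation}
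We also use the entropy form of Girsanov's theorem (see \cite{Leh13}). If $Z_0\sim\mu$ and $dZ_t=(\frac12\nabla\log\mu(Z_t)+u_t)\,dt+dB_t$, with $Z$ and $u$ adapted to a filtration in which $B$ is a Brownian motion, then
\begin{equation}\label{EqGirsanov}
\KL(\law(Z_t)\|\mu)\le\frac12\int_0^t\E|u_r|^2\,dr.
\end{equation}

\section{Technical Results}\label{SecTech}

Let $v(\theta,z)$ be a random potential on $\R^d$, jointly measurable and $C^3$ in $\theta$. We assume that $V(\theta)=\E v(\theta,z)$ is $C^2$ and can be differentiated twice under the expectation. Put
\[
g=\nabla v(\theta,z),\qquad H=\nabla^2v(\theta,z),\qquad \zeta=g-\nabla V(\theta),\qquad \pi_\beta\propto e^{-\beta V}.
\]
Fix a step size $s>0$ and a nominal inverse temperature $0<\lambda<\infty$. We study the kernel $\tilde K$ of Algorithm \ref{AlgMain}. Without noise it would have stationary distribution $\pi_\lambda$.

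\begin{algorithm}[!ht]
\caption{Uncorrected Noisy Metropolis; One Step from $\theta$}\label{AlgMain}
\begin{algorithmic}
\STATE Draw $\xi\sim\gamma$ and an independent fresh copy of $z$.
\STATE Set $\Delta=v(\theta+s\xi,z)-v(\theta,z)$.
\STATE Move to $\theta+s\xi$ with probability $\min(1,e^{-\lambda\Delta})$. Otherwise stay at $\theta$.
\end{algorithmic}
\end{algorithm}

\subsection{The Stationary Distribution}

\begin{assumption}[Target]\label{AssTarget}
$V$ is convex with minimizer $\theta_*$. We have $\nabla^2V\preceq\kappa I$ everywhere and $\nabla^2V\succeq\kappa^{-1}I$ on $\{|\theta-\theta_*|\le R\}$. For all $\theta$,
\[
\ip{\nabla V(\theta)}{\theta-\theta_*}\ge\kappa^{-1}|\nabla V(\theta)|\,|\theta-\theta_*|.
\]
\end{assumption}

The last condition follows from the others, after enlarging $\kappa$, if $R=\infty$ or if $|\nabla V|\le CR$.

\begin{assumption}[Noise]\label{AssNoise}
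There are $\sigma>0$, $p\ge0$ and $\Lambda\ge1$ such that, for all $\theta$ and all unit vectors $u$,
\begin{gather*}
\E\ip u\zeta^2\le\kappa\sigma^2,\qquad \P\big[|g|<\sigma\sqrt d/\kappa\big]\le p,\\
\E|Hu|^2\le\Lambda^2,\qquad s^2\,\E\ip u{\nabla\tr H}^2\le\Lambda^2.
\end{gather*}
\end{assumption}

We measure the skewness of the noise by
\[
\chi=\sup_{\theta,\phi}\ \sigma^{-1}\Big|\E\Big[\zeta\,\phi\Big(\frac{|\zeta|^2}{\sigma^2d}\Big)\Big]\Big|,
\]
where $\phi$ ranges over $C^3$ functions on $[0,\infty)$ with $|\phi^{(j)}(y)|\le(1+y)^{-j}$ for $0\le j\le3$. Always $\chi\le\sqrt\kappa$, and $\chi=0$ when $\zeta$ is symmetric. Finally, set
\begin{equation}\label{EqParams}
\beta_0=\frac1{s\sigma\sqrt d},\qquad \eps=s\sqrt{d\beta_0},\qquad \eta=\Lambda\eps+\frac1{\sqrt d}+\frac{\chi+p\sqrt d}{\eps}.
\end{equation}
Thus $1/\beta_0$ is the size of the noise in $\Delta$, and $\eps$ is the length of a proposal in standard deviations of $\pi_{\beta_0}$. We work in the regime
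\begin{equation}\label{EqRegime}
\lambda\ge\beta_0/\kappa,\qquad d\ge C_0,\qquad \Lambda\eps\le1/C_0,\qquad \eta\le\sqrt d.
\end{equation}
The first inequality says that the noise in $\lambda\Delta$ is at least a constant.

\begin{thm}[Noise Acts as Temperature]\label{ThmMain}
Suppose that Assumptions \ref{AssTarget} and \ref{AssNoise} and condition \eqref{EqRegime} hold, with $R\ge C_0\sqrt{d/\beta_0}$. Then $\tilde K$ has a unique stationary distribution $\tpi$, and there is $\beta\asymp\beta_0$ with the following properties.
\begin{enumerate}
\item[(a)] We have
\begin{equation}\label{EqMain}
\sqrt\beta\,W_2(\tpi,\pi_\beta)\le C\eta,\qquad \|\tpi-\pi_\beta\|_{\TV}\le C\eta\sqrt{\log(d/\eps^2)}.
\end{equation}
\item[(b)] Start the chain within distance $\kappa\sqrt{d/\beta_0}$ of $\theta_*$. For $k\ge Cd\eps^{-2}\log d$, its law after $k$ accepted moves also satisfies \eqref{EqMain}. These moves take at most $4k$ steps in expectation.
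\item[(c)] Let $q$ be the probability, at stationarity, that $\Delta>0$ given that the move is accepted. If $\lambda\le\kappa\beta_0$, then $|2\lambda q/\beta-1|\le C\eta/\sqrt d$.
\end{enumerate}
\end{thm}

\begin{remark}
Without noise, reversibility makes uphill and downhill moves equally frequent. Part (c) says that the shortfall of uphill moves measures the heating, to the precision $o(d^{-1/2})$ that is needed when $\eta\to0$.
\end{remark}

\begin{remark}
Gradient methods behave differently. Let $v=|\theta|^2/2+\ip z\theta$ with $z\sim\mathcal N(0,\Sigma)$. Stochastic gradient Langevin dynamics with step $h$ has stationary covariance $(2\lambda^{-1}I+h\Sigma)/(2-h)$, which retains the shape of $\Sigma$. Under the hypotheses of Theorem \ref{ThmMain}, Algorithm \ref{AlgMain} forgets that shape.
\end{remark}

\subsection{Targets That Are Not Log-Concave}

\begin{thm}\label{ThmLSI}
Suppose that $\nabla V(\theta_*)=0$, that $|\nabla^2V|\le\kappa$, and that
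\[
\ip{\nabla V(\theta)}{\theta-\theta_*}\ge\kappa^{-1}|\theta-\theta_*|^2\quad\text{whenever}\quad|\theta-\theta_*|\ge\kappa\sqrt{d/\beta_0}.
\]
Suppose also that Assumption \ref{AssNoise} and \eqref{EqRegime} hold, with $\lambda\le\kappa\beta_0$. Then $\tilde K$ has a unique stationary distribution $\tpi$. Define $q$ as in Theorem \ref{ThmMain} and put $\beta=2\lambda q$. Then $\beta\asymp\beta_0$, and if $\pi_\beta$ satisfies $\mathrm{LSI}(\kappa/\beta)$, the bounds \eqref{EqMain} hold.
\end{thm}

\begin{example}[Double Wells]
Let $V(\theta)=\sum_i(\theta_i^2/2+\psi(\theta_i))$ for a fixed even smooth function $\psi$ of compact support. Let $v=V+\eps^{-1}\ip z\theta$, where $z\sim\mathcal N(0,\Sigma)$ and $\Sigma$ is any matrix with $0\preceq\Sigma\preceq2I$ and $\tr\Sigma=d$. Take $\lambda=1$ and $s=\eps/\sqrt d$, with $d^{-1/2}\le\eps\ll1$. Here $\chi=0$, and $p\le2e^{-cd}$ by Lemma \ref{LemBatch}. The log-Sobolev inequality follows from its stability under bounded perturbations and products \cite{BGL14}. So $\tpi$ is within $C\eps\sqrt{\log d}$ in total variation of the non-Gaussian product measure $\pi_{2q}$.
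\end{example}

\section{Applications to Subsampling MCMC}\label{SecApp}

\subsection{The Minibatch Chain}

Let $f(\theta,x)$ be the loss of one observation $x\sim P$, and put $V(\theta)=\E f(\theta,x)$. We run Algorithm \ref{AlgMain} with
\[
v(\theta,z)=\frac1n\sum_{i=1}^nf(\theta,x_i),\qquad z=(x_1,\dots,x_n)\sim P^{\otimes n}.
\]
Suppose that $P$ is the empirical distribution of $N$ observations, and that $f$ is the negative log-likelihood plus $1/N$ times the negative log-prior. Then $\pi_N$ is the posterior, and $\lambda=N$ gives Algorithm 3 of \cite{PS14} with sampling done with replacement. Taking $P$ to be the population distribution gives the large-data setting of their Section 5.1.

\begin{assumption}[Data]\label{AssData}
$V$ satisfies Assumption \ref{AssTarget} with $R=1/\kappa$. For all $\theta$ and all unit vectors $u$, the vector $\zeta_1=\nabla f(\theta,x)-\nabla V(\theta)$ satisfies
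\[
\E\ip u{\zeta_1}^2\le\kappa,\qquad \E|\zeta_1|^2\ge d/\kappa,\qquad \E|\zeta_1|^4\le\kappa d^2,
\]
and we have $\E|\nabla^2f\,u|^2\le\kappa d$ and $\E\ip u{\nabla\tr\nabla^2f}^2\le\kappa d^2$.
\end{assumption}

\begin{example}[Logistic Regression]
Take a flat prior and covariates with $|x_i|^2\asymp d$ and $N^{-1}\sum_ix_ix_i^{\top}\preceq CI$. Suppose that every linear classifier errs on a fixed fraction of the data, and that $\nabla^2V\succeq cI$ within a fixed distance of the maximum likelihood estimate. Here $\nabla f=rx$, $\nabla^2f=r'xx^\top$ and $\nabla\tr\nabla^2f=r''|x|^2x$, for scalars $r,r',r''$ bounded by $1$. Also $|r|\ge1/2$ at misclassified points, and $|\nabla V|\le C$. So Assumption \ref{AssData} holds for large $d$.
\end{example}

For $t>0$ put
\[
\err(t)=\sqrt{\frac{n+d}{t}}+\frac1{\sqrt d}+\frac{\sqrt t}{n}.
\]
Let $\Sigma$ be the covariance of $\nabla f(\theta_*,x)$, and let $\bar\tau=s\sqrt{\tr\Sigma/n}$. With $Q(x)=e^{x^2/2}\Phi(-x)$, define $\beta_\star$ by
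\begin{equation}\label{EqBetaStar}
\frac1{\beta_\star}=\frac1{2\lambda}+\frac1{4\lambda Q(\lambda\bar\tau)},\qquad\text{so that}\qquad \sqrt{\frac\pi8}\,\bar\tau\le\frac1{\beta_\star}\le\frac1\lambda+\sqrt{\frac\pi8}\,\bar\tau.
\end{equation}
The inequalities follow from the standard bounds $x\le\varphi(x)/\Phi(-x)\le x+\sqrt{2/\pi}$ for $x\ge0$.

\begin{thm}[Subsampling is Tempering]\label{ThmData}
Suppose that Assumption \ref{AssData} holds, and put $\beta_0=s^{-1}\sqrt{n/d}$. Suppose that $\lambda\ge\beta_0/\kappa$ and
\begin{equation}\label{EqDataRegime}
\min(n,d)\ge C_0\log\beta_0,\qquad \max(n,d)\le\beta_0/C_0,\qquad n\ge C_0\sqrt{\beta_0/d}.
\end{equation}
Then the conclusions of Theorem \ref{ThmMain} hold with $\eps^2=n/\beta_0$ and with $\err(\beta_0)$ in place of $\eta$. In particular, for some $\beta\asymp\beta_0$,
\begin{equation}\label{EqData}
\sqrt\beta\,W_2(\tpi,\pi_\beta)\le C\,\err(\beta),\qquad \|\tpi-\pi_\beta\|_{\TV}\le C\,\err(\beta)\sqrt{\log\beta}.
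\end{equation}
Moreover $|\beta_\star/\beta-1|\le C\,\err(\beta)$.
\end{thm}

\begin{remark}
Suppose that a user takes $\lambda=N$ and keeps the step size $s\asymp(Nd)^{-1/2}$ that suits the exact chain. Then $\beta\asymp\sqrt{nN}$. The effective number of observations is the geometric mean of the batch size and the sample size.
\end{remark}

\begin{thm}[Sampling a Prescribed Target]\label{ThmCalib}
Suppose that Assumption \ref{AssData} holds, and fix $\beta$ with
\[
C_0\log\beta\le d\le\beta/C_0,\qquad C_0\sqrt\beta\le n\le\beta/C_0.
\]
For every $\lambda\ge2\beta$ there is a step size $s\asymp\beta^{-1}\sqrt{n/d}$ for which \eqref{EqData} holds with this $\beta$. From any point within distance $\sqrt{d/\beta}$ of $\theta_*$, the same bounds are reached at an expected cost of at most $C\beta d\log d$ evaluations of $f$. If $\lambda=2\beta$, then at this step size $|q-\frac14|\le C\,\err(\beta)/\sqrt d$.
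\end{thm}

Taking $\beta=N$, the tuned chain is asymptotically exact in total variation whenever
\[
\log N\ll d\ll N/\log N,\qquad \sqrt{N\log N}\ll n\ll N/\log N.
\]

\subsection{Does Resampling Help?}

Now draw $z$ once and keep it. Any exact sampler for the subsample, at any temperature, then targets a measure $\pi_{z,\lambda}\propto e^{-\lambda v(\cdot,z)}$. Let $L_z=\sup_\theta|\nabla^2v(\theta,z)|$.

\begin{prop}[A Fixed Subsample]\label{PropFixed}
Suppose that Assumption \ref{AssData} holds, $\min(n,d)\ge C_0$ and $\beta\ge C_0d$. With probability at least $9/10$ over $z$, every $\lambda$ for which $\pi_{z,\lambda}$ is proper satisfies
\[
\sqrt\beta\,W_2(\pi_{z,\lambda},\pi_\beta)\ge\frac c{L_z}\sqrt{\frac{\beta d}{n}}.
\]
\end{prop}

Suppose that $L_z$ is bounded, as in the Gaussian location model. For batch sizes $\sqrt\beta\ll n\ll\beta$ and dimensions $\log\beta\ll d\ll\beta$, resampling then has error $o(1)$, while a fixed subsample has error much larger than $\sqrt d$. In the large-data setting a fixed subsample needs $n\ge c\beta d$ to reach error $1$. A single Metropolis step on it then costs as much, up to a factor of order $\log d$, as the whole run in Theorem \ref{ThmCalib}.

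\section{Other Analyses and Future Work}\label{SecOther}

\subsection{Sharpness of the Bounds}

The term $\sqrt\beta/n$ comes from the skewness of the data, and it cannot be removed.

\begin{prop}[Sharpness of the Batch Size]\label{PropSharp}
Let $f(\theta,x)=|\theta-x|^2/2$ and $x=(\omega,\sqrt{1+\omega/2}\,G)$, where $\omega$ is a uniform sign and $G$ is an independent standard Gaussian vector in $\R^{d-1}$. Assumption \ref{AssData} holds with a universal $\kappa$. Under the hypotheses of Theorem \ref{ThmData},
\[
\inf_{\beta>0}\sqrt{\beta_0}\,W_2(\tpi,\pi_\beta)\ge c\,\frac{\sqrt{\beta_0}}n-C.
\]
\end{prop}

The cost in Theorem \ref{ThmCalib} is also close to optimal. A \emph{comparison algorithm} repeatedly chooses two parameter values and a batch size, adaptively and with randomization, and observes the difference of the two average losses on a fresh batch. It eventually returns a point. The following bound is proved by a standard argument from zeroth-order optimization (see \cite{DJWW15,GLL22}).

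\begin{prop}[Sharpness of the Cost]\label{PropCost}
Let $f(\theta,x)=|\theta-x|^2/2$ and $P=\mathcal N(\theta_*,I)$. Suppose that the output $\hat\theta$ of a comparison algorithm satisfies $\sqrt\beta\,W_2(\law(\hat\theta),\pi_\beta)\le1$ whenever $|\theta_*|\le10/\sqrt\beta$. Then at $\theta_*=0$ it uses at least $\beta d/60$ observations in expectation.
\end{prop}

\subsection{Open Questions}

\begin{remark}[Open Question]
Our hypotheses force $\lambda\ge Cn$, so they do not cover the choice $\lambda=n$ made in Algorithm 6 of \cite{PS14}. Does the chain still settle at a single temperature when $\eps$ is not small? The temperature then depends appreciably on the state, and this feedback might have several equilibria.
\end{remark}

\begin{remark}[Open Question]
Theorem \ref{ThmCalib} shows that a correct step size exists, and it suggests a rule: set $\lambda=2N$ and adjust $s$ until one quarter of the accepted moves go uphill. Does an adaptive chain that follows this rule retain the bound \eqref{EqData}, and at what cost?
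\end{remark}

\appendix
\section{Proofs of Technical Results}

\subsection{Proofs for Section \ref{SecTech}}

In all proofs $C_0$ is chosen last. Replace $\theta$ by $\sqrt{\beta_0}(\theta-\theta_*)$ and $v$ by $\beta_0v$. This multiplies $s,\sigma,R$ by $\sqrt{\beta_0}$, divides $\lambda,\beta$ by $\beta_0$, and leaves $\kappa,\Lambda,p,\chi,\eps,\eta$ unchanged. So we may assume that
\begin{equation}\label{EqNormal}
\theta_*=0,\qquad \beta_0=1,\qquad s=\eps/\sqrt d,\qquad \sigma=1/\eps,\qquad \lambda\ge1/\kappa.
\end{equation}
Note that $s\le d^{-1/2}\le\eta$ and $p\le s\eta\le\eps\le\eta$. In both theorems $|\nabla V|\le\kappa|\theta|$, and for $|\theta|\ge\kappa\sqrt d$,
\begin{equation}\label{EqOuter}
\ip{\nabla V}\theta\ge\kappa^{-2}|\nabla V|\,|\theta|,\qquad |\nabla V|\ge\kappa^{-1}\min(|\theta|,R),
\end{equation}
where $R=\infty$ in the setting of Theorem \ref{ThmLSI}. Let $T$ be an independent exponential variable of rate $\lambda$. We represent acceptance by the indicator $\mathsf I=\mathbf 1\{\Delta\le T\}$.

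We first define a local inverse temperature. Decompose
\[
\Delta=m+s\ip g\xi+r(\xi),\qquad m=m(\theta,z)=\E_\xi\Delta=s^2\int_0^1t\,\E_\xi\tr H(\theta+ts\xi,z)\,dt,
\]
where the last equality is Gaussian integration by parts. Assumption \ref{AssNoise} gives $\|\tr H\|_2\le d\Lambda$ and $\|g(\theta)-g(\theta')\|_2\le\Lambda|\theta-\theta'|$. Together with its bound on $\nabla\tr H$, this gives
\begin{equation}\label{EqM}
\|m\|_2\le\Lambda\eps^2/2,\qquad \|m(\theta)-m(\theta')\|_2+s\|g(\theta)-g(\theta')\|_2\le2\Lambda s|\theta-\theta'|.
\end{equation}
Write $\|r\|_{H^1}^2=\int(r^2+|\nabla r|^2)\,d\gamma$. We have $\E_\xi r=0$ and $\nabla r(\xi)=s(g(\theta+s\xi)-g(\theta))$, so the Gaussian Poincar\'e inequality gives
\begin{equation}\label{EqR}
\E\|r\|_{H^1}^2\le2(s\Lambda\eps)^2.
\end{equation}

Fix a smooth nondecreasing $\rho:[0,\infty)\to[1/(2\kappa),\infty)$ with $\rho(y)=\sqrt y$ for $y\ge\kappa^{-2}$, and put
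\[
\Psi_0(m,y)=\E_T\,\Phi\Big(\frac{T-m}{\rho(y)}\Big),\qquad \Psi_1(m,y)=\E_T\,\frac1{\rho(y)}\varphi\Big(\frac{T-m}{\rho(y)}\Big).
\]
On $\tau\ge1/(2\kappa)$, the functions $\Phi((T-m)/\tau)$ and $\varphi((T-m)/\tau)/\tau$ have bounded derivatives of each order in $(m,\log\tau)$, uniformly in $T$. Therefore, uniformly in $\lambda$,
\begin{equation}\label{EqPsi}
|\partial_m\Psi_i|\le C,\qquad |\partial_y^j\Psi_i|\le C(1+y)^{-j}\quad(0\le j\le3).
\end{equation}
In particular $\Psi_i$ is Lipschitz in $(m,\sqrt y)$. Define
\[
a(\theta)=\E\Psi_0(m,s^2|g|^2),\qquad w(\theta)=\E\Psi_1(m,s^2|g|^2),\qquad b=2w/a.
\]
Since $T\ge0$, we have $a\ge\frac12-C\|m\|_2\ge\frac13$. With probability at least $1/4$, we have simultaneously $T\le\kappa$, $|m|\le1$ and $s|\zeta|\le2\sqrt\kappa$. These observations, \eqref{EqM} and \eqref{EqPsi} show that
\begin{equation}\label{EqB}
\frac c{1+s|\nabla V|}\le w\le b\le C,\qquad \Lip(a)+\Lip(b)\le C\Lambda s.
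\end{equation}

The next lemma lets us discard $r$, although $\mathsf I$ is discontinuous.

\begin{lemma}\label{LemHalf}
Let $r\in C^1(\R^d)$, $\tau>0$ and $t\in\R$, and let $u,u'$ be unit vectors. For $\xi\sim\gamma$,
\[
\E\Big[(1+|\ip u\xi|)\,\mathbf 1\{|\tau\ip{u'}\xi-t|\le|r(\xi)|\}\Big]\le C\|r\|_{H^1}/\tau.
\]
\end{lemma}

\begin{proof}
Write $\xi=xu'+y$ with $y\perp u'$, and let $A(y)^2=\int(r^2+(\partial_xr)^2)\varphi(x)\,dx$. On any unit interval, $\sup r^2\le2\int(r^2+(\partial_xr)^2)\,dx$. Every $x$ lies in a unit interval on which $\varphi\ge\varphi(x)/2$. Hence $|r|\le2A(y)\varphi(x)^{-1/2}$.

For fixed $y$, the event therefore meets $I_j=[j,j+1]$ in a set of length at most $4A(y)\tau^{-1}(\min_{I_j}\varphi)^{-1/2}$. The series $\sum_{j\in\mathbb Z}(2+|j|)(\max_{I_j}\varphi)(\min_{I_j}\varphi)^{-1/2}$ converges. So the conditional expectation given $y$ is at most $C(1+|\ip uy|)A(y)/\tau$. Now apply the Cauchy--Schwarz inequality in $y$.
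\end{proof}

Let $\bar a(\theta)=\E\,\mathsf I$ be the true acceptance probability, and let $\nu_\theta$ be the law of $\xi$ given acceptance.

\begin{lemma}[One Step]\label{LemStep}
For every $\theta$:
\begin{enumerate}
\item[(i)] $|\bar a-a|+|\P[0<\Delta\le T]-w/\lambda|\le Cs\eta$, and $\bar a\ge1/4$.
\item[(ii)] $\E[\xi\,\mathsf I]=-s(w\nabla V+e_0)$, where $|e_0|\le C\eta+C\min(|\nabla V|/d,\sigma)$.
\item[(iii)] $\KL(\nu_\theta\|\gamma)\le C\eta^2(1+|\theta|^2/d)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $\tau=\rho(s^2|g|^2)$ and $\hat g=g/|g|$, with $\hat g$ a fixed unit vector if $g=0$. Let $\mathsf I_0=\mathbf 1\{m+\tau\ip{\hat g}\xi\le T\}$. Outside an event of probability at most $p$ that depends only on $z$, we have $\tau\hat g=sg$. There, $\mathsf I\ne\mathsf I_0$ implies $|\tau\ip{\hat g}\xi-(T-m)|\le|r|$. By Lemma \ref{LemHalf} and \eqref{EqR}, for every unit vector $u$,
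\begin{equation}\label{EqLin}
\E\big[(1+|\ip u\xi|)\,|\mathsf I-\mathsf I_0|\big]\le C(s\Lambda\eps+p)\le Cs\eta.
\end{equation}
The same holds with $T$ replaced by $0$. Now $\E\,\mathsf I_0=a$. Also, for a standard normal variable $Z$ and fixed $z$,
\[
\P[0<m+\tau Z\le T]=\int_0^\infty e^{-\lambda t}\frac1\tau\varphi\Big(\frac{t-m}\tau\Big)dt=\frac{\Psi_1}\lambda.
\]
This proves (i), since $s\eta\le\eps$ is small.

For (ii), integrating over $\xi$ gives $\E[\xi\,\mathsf I_0]=-\E[\tau\hat g\,\Psi_1]$. On the exceptional event both $\tau$ and $s|g|$ are at most $1$, so this equals $-s\E[g\Psi_1]+O(p)$. By \eqref{EqLin},
\[
e_0=\E[\zeta\,\Psi_1(m,s^2|g|^2)]+O(\Lambda\eps+p/s).
\]
Every scalar random variable $F$ satisfies $|\E[\zeta F]|\le\sqrt\kappa\,\sigma\|F\|_2$. This gives $|e_0|\le C(\sigma+\eta)$. Apply it again to
\[
F=\Psi_1(m,s^2|g|^2)-\Psi_1(0,s^2|\zeta|^2+s^2|\nabla V|^2).
\]
Here $|F|\le C(|m|+s^2|\ip\zeta{\nabla V}|)$, so $\sigma\|F\|_2\le C(\Lambda\eps+|\nabla V|/d)$. Thus
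\begin{equation}\label{EqSkew}
e_0=\E\big[\zeta\,\Psi_1(0,s^2|\zeta|^2+s^2|\nabla V|^2)\big]+O(\Lambda\eps+p/s+|\nabla V|/d).
\end{equation}
Since $s^2=1/(\sigma^2d)$, the first term has norm at most $C\sigma\chi\le C\eta$ by \eqref{EqPsi}.

For (iii), put $\alpha(\xi)=\E[\mathsf I\mid\xi]$ and $\alpha_0(\xi)=\E[\mathsf I_0\mid\xi]$. Then $\KL(\nu_\theta\|\gamma)\le16\var\,\alpha$, and $\E(\alpha-\alpha_0)^2\le Cs\eta\le C\eta^2$ by \eqref{EqLin}. For fixed $(z,T)$, expand $\mathsf I_0=\sum_jc_jh_j(\ip{\hat g}\xi)$ in orthonormal Hermite polynomials, so that $\sum_jc_j^2\le1$. Let primes refer to an independent copy of $(z,T)$, and let $\Gamma=\E\,\hat g\hat g^\top$, which has trace $1$. Then
\[
\var\,\alpha_0=\E\sum_{j\ge1}c_jc_j'\ip{\hat g}{\hat g'}^j\le|\E\,c_1\hat g|^2+\tr\Gamma^2\le2|\Gamma|.
\]
Finally, $|\Gamma|\le\kappa^2s^2(|\nabla V|^2+\kappa\sigma^2)+p\le C\eta^2(1+|\theta|^2/d)$.
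\end{proof}

Let $J$ be the kernel of the chain of accepted moves, $\theta\mapsto\theta+s\xi$ with $\xi\sim\nu_\theta$. From now on $\{X_k\}$ denotes a chain with kernel $J$.

\begin{lemma}[Drift]\label{LemDrift}
$\tilde K$ has a unique stationary distribution $\tpi$, and $\tpi_J\propto\bar a\,\tpi$ is stationary for $J$. There is $r_0\asymp\sqrt d$ such that, if $X_0\sim\tpi_J$ or $|X_0|\le\kappa\sqrt d$, then
\begin{equation}\label{EqTail}
\sup_k\|(|X_k|-2r_0)_+\|_2\le C/\sqrt d.
\end{equation}
\end{lemma}

\begin{proof}
Let $[\theta]=(d+|\theta|^2)^{1/2}$ and $\mathcal V(\theta)=\exp(\sqrt d\,[\theta])$. By concavity of the square root,
\[
\sqrt d\,([\theta+s\xi]-[\theta])\le F:=\eps\ip{\theta/[\theta]}\xi+\eps^2|\xi|^2/(2d).
\]
A Gaussian integral gives $\E[e^F-1-F]\le C\eps^2$. So Lemma \ref{LemStep}(ii) yields
\[
\frac{\tilde K\mathcal V}{\mathcal V}-1\le\E[\mathsf IF]+C\eps^2\le\eps^2\Big(C-d^{-1/2}\ip{\theta/[\theta]}{w\nabla V+e_0}\Big).
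\]
Put $\ell=\min(|\nabla V|,1/s)$. Since $\sigma=d^{-1/2}/s$ and $\eta\le\sqrt d$, we have $|e_0|\le C\sqrt d+Cd^{-1/2}\ell$. For $|\theta|\ge\kappa\sqrt d$ and $d$ large, \eqref{EqOuter} and \eqref{EqB} bound the last display by
\[
\eps^2\big(C-c\ell/\sqrt d\big)\le\eps^2\big(C-c\min(|\theta|/\sqrt d,\ R/\sqrt d,\ 1/\eps)\big).
\]
We can therefore choose $r_0=C\sqrt d\ge\kappa\sqrt d$ so that $\tilde K\mathcal V/\mathcal V-1\le-\eps^2$ for $|\theta|\ge r_0$. For $|\theta|\le r_0$ the same quantity is at most $C\eps^2$. Since $J\mathcal V-\mathcal V=(\tilde K\mathcal V-\mathcal V)/\bar a$, we obtain
\[
\max(\tilde K\mathcal V,J\mathcal V)\le(1-\eps^2)\mathcal V+C\eps^2e^{2r_0\sqrt d}.
\]
The function $\alpha=\E_z\min(1,e^{-\lambda\Delta})$ is positive and jointly continuous in $(\theta,\xi)$. So $\tilde K$ is irreducible and aperiodic, and compact sets are small. By \cite[Theorems 14.3.7 and 15.0.1]{MT09}, it has a unique stationary distribution, under which $\mathcal V$ is integrable. The identity $\tilde K-I=\bar a(J-I)$ shows that $\tpi_J$ is stationary for $J$. For both initial conditions we get $\E\mathcal V(X_k)\le Ce^{2r_0\sqrt d}$. Then \eqref{EqTail} follows from $x_+^2\le2e^x$.
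\end{proof}

We now set up the comparison with a diffusion. Fix $\beta\asymp1$. In the setting of Theorem \ref{ThmMain} put
\[
U(\theta)=V(\theta)+\kappa^{-1}(|\theta|-R/2)_+^2,
\]
which is $\kappa^{-1}$-strongly convex on $\R^d$. In the setting of Theorem \ref{ThmLSI} put $U=V$, with $\beta$ as in that theorem. In both cases $\nabla U$ is $C$-Lipschitz and $\mu\propto e^{-\beta U}$ satisfies $\mathrm{LSI}(C)$. Write $\mathcal W(X)=W_2(\law(X),\mu)$. By \eqref{EqLSI} and \eqref{EqB}, every random vector $X$ satisfies
\begin{equation}\label{EqConc}
\|a(X)-\mu(a)\|_2+\|b(X)-\mu(b)\|_2\le C\Lambda s\,(\mathcal W(X)+1).
\end{equation}

Let $\bar\xi(\theta)$ be the mean of $\nu_\theta$, and define $e(\theta)$ by $\bar\xi=-\frac s2(\beta\nabla U+e)$. By Lemma \ref{LemStep},
\[
e=(b-\beta)\nabla V+\beta(\nabla V-\nabla U)+2e_0/\bar a+2w(1/\bar a-1/a)\nabla V.
\]
The last two terms are at most $C\eta(1+|\theta|/\sqrt d)$. We may assume that $R\ge4r_0$. The first two terms are then at most $C\sqrt d\,|b-\beta|+C(|\theta|-2r_0)_+$. For the initial conditions of Lemma \ref{LemDrift}, which are the only ones we use, it follows that
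\begin{equation}\label{EqE}
\|e(X_k)\|_2\le C\sqrt d\,\|b(X_k)-\beta\|_2+C\eta.
\end{equation}

Put $h=s^2$. Given the past, draw $(\xi_k,G_k)$ from an optimal $W_2$ coupling of $\nu_{X_k}$ and $\gamma$, chosen measurably \cite[Corollary 5.22]{Vil09}, and set $X_{k+1}=X_k+s\xi_k$. Each $G_k$ is standard Gaussian and independent of the past. Adding independent Brownian bridges produces a Brownian motion $B$ with $B_{(k+1)h}-B_{kh}=sG_k$. It remains a Brownian motion in the filtration that also reveals $\xi_k$ at time $(k+1)h$. Then
\begin{equation}\label{EqChain}
X_{k+1}=X_k-\tfrac h2\big(\beta\nabla U(X_k)+e(X_k)\big)+sG_k+sM_k,\qquad M_k=\xi_k-G_k-\bar\xi(X_k).
\end{equation}
The $M_k$ are martingale differences. By Lemma \ref{LemStep}(iii), \eqref{EqTail}, and \eqref{EqLSI} for $\gamma$,
\begin{equation}\label{EqMart}
\|M_k\|_2+\|\bar\xi(X_k)\|_2\le C\eta.
\end{equation}

Let $dY_t=-\frac\beta2\nabla U(Y_t)\,dt+dB_t$, with $Y_0$ determined at time $0$, and put $\delta_k=\|X_k-Y_{kh}\|_2$. As long as $\|Y_t\|_2\le C\sqrt d$, we have $\|Y_t-Y_{kh}\|_2\le C\eps$ for $kh\le t\le(k+1)h$. Hence
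\[
Y_{(k+1)h}=Y_{kh}-\tfrac{h\beta}2\nabla U(Y_{kh})+sG_k+\varrho_k,\qquad \|\varrho_k\|_2\le Ch\eps.
\]
Let $L_h$ be the Lipschitz constant of $\theta\mapsto\theta-\frac{h\beta}2\nabla U(\theta)$. Subtracting from \eqref{EqChain} and using the martingale property gives
\begin{equation}\label{EqRec}
\delta_{k+1}\le\Big[\big(L_h\delta_k+h\|e(X_k)\|_2\big)^2+Ch\eta^2\Big]^{1/2}+Ch\eps.
\end{equation}

\begin{lemma}[From Wasserstein to Total Variation]\label{LemTV}
Let $j_0\ge0$ and $k_0=\lceil1/h\rceil$. Suppose that $\mathcal W(X_{j_0})\le C\eta$, and that $\|e(X_k)\|_2\le C\eta$ for $k\ge j_0$. Then
\[
\|\law(X_{j_0+k_0})-\mu\|_{\TV}\le C\eta\sqrt{\log(1/h)}.
\]
\end{lemma}

\begin{proof}
Relabel time so that $j_0=0$. Take $Z_0\sim\mu$ optimally coupled to $X_0$, and use the coupling above from then on. Write $D_k=X_k-Z_{kh}$, and define $Z$ on $[kh,(k+1)h]$, for $k<k_0$, by
\[
dZ_t=\frac1h\Big(s\bar\xi(X_k)+\frac{D_k}{k_0-k}\Big)dt+dB_t.
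\]
Then $D_{k+1}=(1-\frac1{k_0-k})D_k+sM_k$. So $D_k/(k_0-k)$ is a martingale for $k<k_0$, and
\begin{equation}\label{EqShift}
\frac{\|D_k\|_2^2}{(k_0-k)^2}=\frac{\|D_0\|_2^2}{k_0^2}+h\sum_{j<k}\frac{\|M_j\|_2^2}{(k_0-j-1)^2}\le\frac{Ch\eta^2}{k_0-k}.
\end{equation}
In particular $\|D_k\|_2\le C\eta$. With \eqref{EqMart}, this gives $\|Z_t-X_k\|_2\le C\eta$ on $[kh,(k+1)h]$. The drift of $Z$ is $-\frac\beta2\nabla U(Z_t)+u_t$, where
\[
u_t=\frac{D_k}{h(k_0-k)}-\frac12e(X_k)+\frac\beta2\big(\nabla U(Z_t)-\nabla U(X_k)\big).
\]
By \eqref{EqGirsanov} and \eqref{EqShift},
\[
\KL(\law(Z_{k_0h})\|\mu)\le C\eta^2\sum_{k<k_0}\Big(\frac1{k_0-k}+h\Big)\le C\eta^2\log(1/h).
\]
Finally, condition on $X_{k_0-1}=\theta$. Then $(X_{k_0}-\theta)/s$ has law $\nu_\theta$, and $(Z_{k_0h}-\theta)/s$ has law $\mathcal N(\bar\xi(\theta),I)$. These laws are at total variation distance at most $\|\nu_\theta-\gamma\|_{\TV}+|\bar\xi(\theta)|$. The expectation of this bound is at most $C\eta$, by Lemma \ref{LemStep}(iii) and \eqref{EqMart}.
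\end{proof}

\begin{lemma}[Holding Times]\label{LemHold}
If $W_2(\tpi_J,\mu)\le C\eta$, then $W_2(\tpi,\mu)\le C\eta$ and $\|\tpi-\tpi_J\|_{\TV}\le C\eta$.
\end{lemma}

\begin{proof}
Let $(X,Y)$ be an optimal coupling of $\tpi_J$ and $\mu$. The density $F=d\tpi/d\tpi_J$ is proportional to $1/\bar a$ and is at most $4$. By Lemma \ref{LemStep}(i) and \eqref{EqConc}, $\var\,F(X)\le C\eta^2$. This gives the total variation bound.

Now reweight the coupling by $F(X)$. Then $X$ has law $\tpi$, and $\E|X-Y|^2$ grows by a factor of at most $4$. The new law of $Y$ has density $\E[F(X)\mid Y]$ with respect to $\mu$. Its relative entropy is at most $\var\,F(X)$, and \eqref{EqLSI} completes the proof.
\end{proof}

\begin{lemma}[Self-Consistent Temperatures]\label{LemFix}
Under the hypotheses of Theorem \ref{ThmMain}, conclusions (a)--(c) hold for every $\beta\asymp1$ with $\pi_\beta(b)=\beta$.
\end{lemma}

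\begin{proof}
We first compare $\pi_\beta$ with $\mu$. Along each ray, the radial density $t^{d-1}e^{-\beta V}$ has logarithmic derivative at most $2d/R-\beta R/(2\kappa)\le-\sqrt d$ for $t\ge R/2$. So $\pi_\beta(|\theta|>R/2+t)\le e^{-t\sqrt d}$, and $\pi_\beta(|\nabla U-\nabla V|^2)\le C/d$. The log-Sobolev inequality for $\mu$ gives, for any $\beta\asymp1$,
\begin{equation}\label{EqMuPi}
W_2(\pi_\beta,\mu)+\|\pi_\beta-\mu\|_{\TV}\le C/\sqrt d.
\end{equation}
Integration by parts gives $\beta\mu(\ip\theta{\nabla U})=d$. Therefore $\mu$ and $\pi_\beta$ both have second moment at most $Cd$.

By \eqref{EqMuPi} and the hypothesis, $|\mu(b)-\beta|\le C\Lambda s$. Hence \eqref{EqConc} and \eqref{EqE} give
\begin{equation}\label{EqGain}
\|e(X_k)\|_2\le C\Lambda\eps\,\mathcal W(X_k)+C\eta.
\end{equation}
Take $Y_0\sim\mu$. Then $Y$ is stationary, $\mathcal W(X_k)\le\delta_k$ and $\delta_0\le C\sqrt d$. Strong convexity gives $L_h\le1-ch$. Because $\Lambda\eps$ is small, this contraction absorbs the first term of \eqref{EqGain}. Squaring \eqref{EqRec} and using Young's inequality, we find $\delta_{k+1}^2\le(1-ch)\delta_k^2+Ch\eta^2$. Thus
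\[
\mathcal W(X_k)\le C\sqrt d\,e^{-chk}+C\eta.
\]
For $k\ge Ch^{-1}\log d$, both $\mathcal W(X_k)$ and $\|e(X_k)\|_2$ are at most $C\eta$. Since $1/h=d/\eps^2$ and $\bar a\ge1/4$, Lemma \ref{LemTV} and \eqref{EqMuPi} prove (b). Taking $X_0\sim\tpi_J$ and using Lemma \ref{LemHold} as well proves (a).

For (c), note that $q$ is the mean of $\P[0<\Delta\le T]/\bar a$ under $\tpi_J$. When $\lambda\le\kappa$, Lemma \ref{LemStep}(i) gives
\begin{equation}\label{EqThermo}
|2\lambda q-\tpi_J(b)|\le Cs\eta.
\end{equation}
Also $|\tpi_J(b)-\pi_\beta(b)|\le C\Lambda s\,W_2(\tpi_J,\pi_\beta)\le C\eta/\sqrt d$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{ThmMain}]
The function $\beta\mapsto\pi_\beta(b)$ is continuous on $(0,\infty)$ and is at most $C$. Integration by parts gives $\pi_\beta(|\nabla V|^2)\le\kappa d/\beta$. By \eqref{EqB} and Jensen's inequality, $\pi_\beta(b)\ge c/(1+\sqrt{\kappa/\beta})$. This exceeds $\beta$ when $\beta$ is a small enough constant. So there is a fixed point $\beta\asymp1$, and Lemma \ref{LemFix} applies.
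\end{proof}

\begin{proof}[Proof of Theorem \ref{ThmLSI}]
By \eqref{EqB} and \eqref{EqTail}, $\tpi_J(b)\asymp1$. The estimate \eqref{EqThermo} did not use convexity, and $s\eta\le\eps$ is small. So $\beta=2\lambda q\asymp1$. Now assume the log-Sobolev inequality, take $X_0\sim\tpi_J$, and put $\mathcal W=\mathcal W(X_0)<\infty$. By \eqref{EqConc} and \eqref{EqThermo}, $\|b(X_k)-\beta\|_2\le C\Lambda s(\mathcal W+1)+Cs\eta$. Thus \eqref{EqGain} holds again.

Start the diffusion at $Y_0=X_0$. Take $Z_0\sim\mu$ optimally coupled to $X_0$, and apply \eqref{EqGirsanov} to $Z_t=Y_t+(1-t)(Z_0-Y_0)$. This gives $\KL(\law(Y_1)\|\mu)\le C\mathcal W^2$. By \eqref{EqLSI}, there is $t_0=t_0(\kappa)$ with $\mathcal W(Y_t)\le\mathcal W/2$ for all $t\ge t_0$.

Gronwall's inequality gives $\|Y_t\|_2\le C\sqrt d$ for $t\le t_0+1$. Since $L_h\le1+Ch$, inequality \eqref{EqRec} gives
\[
\delta_{k+1}^2\le(1+Ch)\delta_k^2+Ch(\Lambda\eps\mathcal W+\eta)^2,\qquad \delta_0=0.
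\]
At $k=\lceil t_0/h\rceil$, stationarity of $X_k$ therefore yields
\[
\mathcal W\le\delta_k+\mathcal W(Y_{kh})\le C(\Lambda\eps\mathcal W+\eta)+\mathcal W/2.
\]
So $\mathcal W\le C\eta$. Lemmas \ref{LemTV} and \ref{LemHold} complete the proof.
\end{proof}

\subsection{Proofs for Section \ref{SecApp}}

We need two facts about batch averages.

\begin{lemma}\label{LemBatch}
Let $\zeta_1,\dots,\zeta_n$ be i.i.d.\ centered vectors that satisfy the three bounds on $\zeta_1$ in Assumption \ref{AssData}, and let $S=n^{-1/2}\sum_i\zeta_i$. Suppose that $d\ge C$. Then, for every $\phi$ as in the definition of $\chi$ and every $y\in\R^d$,
\[
\big|\E[S\,\phi(|S|^2/d)]\big|\le C/\sqrt n,\qquad \P\big[|y+S|^2\le cd\big]\le2e^{-c\min(n,d)}.
\]
\end{lemma}

\begin{proof}
For the first bound we use Lindeberg's method. Put $F(y)=\phi(|y|^2/d)$. For $j\le3$, the $j$th derivative of $F$ has operator norm at most $Cd^{-j/2}$. Fix a unit vector $u$. The function $\ip uyF(y)$ is odd, so it suffices to show that its expectation changes by $O(n^{-1/2})$ when $S$ is replaced by $-S$. Reverse the signs of the summands one at a time. Let $t=\zeta_i/\sqrt n$, and let $S'$ be the current sum of the other terms. The $i$th change is the expectation of
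\[
\ip u{S'}\,[F(S'+t)-F(S'-t)]+\ip ut\,[F(S'+t)+F(S'-t)].
\]
The two brackets are $2\ip{\nabla F(S')}t+O(|t|^3d^{-3/2})$ and $2F(S')+O(|t|^2/d)$. The terms linear in $t$ have mean zero. The remaining terms have expectation at most
\[
Cn^{-3/2}\big(d^{-3/2}\,\E|\ip u{S'}|\;\E|\zeta_1|^3+d^{-1}\,\E[\,|\ip u{\zeta_1}|\,|\zeta_1|^2]\big)\le Cn^{-3/2}.
\]
Summing over $i$ proves the first bound.

For the second, put $k=\min(n,d)$ and $D=\zeta_1-\zeta_1'$, where $\zeta_1'$ is an independent copy. Let $\psi$ be the characteristic function of $\zeta_1$, and define $A\ge0$ by
\[
A(\xi)^2=n\Big(1-\big|\psi\big(\sqrt{k/(nd)}\,\xi\big)\big|^2\Big)=2n\,\E_D\sin^2\Big(\tfrac12\sqrt{k/(nd)}\,\ip\xi D\Big).
\]
For $\xi\sim\gamma$,
\[
\E e^{-k|y+S|^2/(2d)}=\E e^{i\sqrt{k/d}\,\ip\xi{y+S}}\le\E\big|\psi\big(\sqrt{k/(nd)}\,\xi\big)\big|^n\le\E e^{-A(\xi)^2/2}.
\]
The function $A$ is $\sqrt{\kappa k/d}$-Lipschitz. The Paley--Zygmund inequality gives $\P[|D|^2\ge d/\kappa]\ge c$, so
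\[
\E A^2=n\,\E\big[1-e^{-k|D|^2/(2nd)}\big]\ge ck.
\]
Since $\var\,A\le\kappa k/d$ and $d$ is large, $\E A\ge c\sqrt k$. Gaussian concentration gives $\P[A\le\E A/2]\le e^{-cd}$. Hence $\E e^{-A^2/2}\le2e^{-c_1k}$ for some $c_1=c_1(\kappa)>0$. By Markov's inequality, $\P[|y+S|^2\le c_1d]\le2e^{-c_1k/2}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{ThmData}]
Take $\sigma=n^{-1/2}$. Then $\beta_0$ agrees with \eqref{EqParams}, and $\eps^2=n/\beta_0$. By independence, $\E|Hu|^2\le\kappa^2+\kappa d/n$. Also
\[
s^2\,\E\ip u{\nabla\tr H}^2\le\kappa s^2d^2=\kappa nd/\beta_0^2\le1.
\]
By Lemma \ref{LemBatch}, Assumption \ref{AssNoise} holds with a larger constant in place of $\kappa$, and with
\[
\Lambda^2=C(1+d/n),\qquad p=2e^{-c\min(n,d)},\qquad \chi\le C/\sqrt n.
\]
Condition \eqref{EqDataRegime} gives $p\sqrt d/\eps\le p\beta_0\le d^{-1/2}$. So $\eta\le C\,\err(\beta_0)$. Condition \eqref{EqDataRegime} now implies \eqref{EqRegime} and the required lower bound on $R$, so Theorem \ref{ThmMain} applies. Since $d/\eps^2\le\beta_0^2$, it gives \eqref{EqData}.

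It remains to identify $\beta$. Use the normalization \eqref{EqNormal}. At $\theta=0$, the variable $s^2|g|^2$ has the law of $|S|^2/d$, with $S$ as in Lemma \ref{LemBatch}. Its mean is $\bar\tau^2=\tr\Sigma/d\ge1/\kappa$. Its variance is at most
\[
d^{-2}\big(n^{-1}\E|\zeta_1|^4+2\tr\Sigma^2\big)\le C(1/n+1/d).
\]
Direct integration gives $\Psi_0(0,\bar\tau^2)=\frac12+Q(\lambda\bar\tau)$ and $\Psi_1(0,\bar\tau^2)=\lambda Q(\lambda\bar\tau)$. So $|b(0)-\beta_\star|\le C\,\err$ by \eqref{EqM} and \eqref{EqPsi}, where $\err$ denotes the value of $\err(\beta_0)$ before rescaling. Since $b$ is $C\Lambda s$-Lipschitz and $\pi_\beta(|\theta|)\le C\sqrt d$, we conclude that
\begin{equation}\label{EqClosed}
|\pi_\beta(b)-\beta_\star|\le C\,\err\qquad\text{for every }\beta\asymp1.
\end{equation}
Applying this to the fixed point completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{ThmCalib}]
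Work in the original units. Let $s$ range over the interval on which $t=\sqrt{\pi/8}\,\bar\tau\beta$ lies in $[1/4,2]$. Since $\bar\tau\beta_0=\sqrt{\tr\Sigma/d}\asymp1$, we have $\beta_0\asymp\beta$ throughout this interval. After $\kappa$ is enlarged once, the hypotheses of Theorem \ref{ThmData} hold on the whole interval.

Let $b_s$ be the function $b$ expressed in the original units, that is,
\[
b_s=\frac{2\,\E[\tau^{-1}\varphi((T-m)/\tau)]}{\E\,\Phi((T-m)/\tau)},\qquad \tau=s\sigma\sqrt d\;\rho\Big(\frac{|g|^2}{\sigma^2d}\Big).
\]
For each $\theta$, the variable $m=\E_\xi\Delta$ depends continuously on $s$ in $L^1$. By bounded convergence, $s\mapsto\pi_\beta(b_s)$ is continuous. By \eqref{EqBetaStar}, $\beta_\star\ge4\beta/3$ at $t=1/4$ and $\beta_\star\le\beta/2$ at $t=2$. For $C_0$ large, \eqref{EqClosed} gives $|\pi_\beta(b_s)-\beta_\star|<\beta/3$. So $\pi_\beta(b_s)=\beta$ for some $s$ in the interval.

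Lemma \ref{LemFix} applies at this step size. Each step uses $2n$ evaluations of $f$, so the expected cost in part (b) is at most $Cnd\eps^{-2}\log d\le C\beta d\log d$. Part (c) gives the statement about $q$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{PropFixed}]
Assumption \ref{AssData} and independence give $\|\zeta(\theta)-\zeta(\theta_*)\|_2\le\sqrt{\kappa d/n}\,|\theta-\theta_*|$. As in the proof of Lemma \ref{LemFix}, $\pi_\beta(|\theta-\theta_*|)\le C\sqrt{d/\beta}$. Since $\pi_\beta(\nabla V)=0$,
\[
\|\pi_\beta(\nabla v(\cdot,z))-\zeta(\theta_*)\|_2\le C\sqrt{d/n}\,\sqrt{d/\beta}.
\]
By Lemma \ref{LemBatch} and Chebyshev's inequality, $|\pi_\beta(\nabla v(\cdot,z))|\ge c\sqrt{d/n}$ with probability at least $9/10$. We may assume that $L_z$ and $W_2(\pi_{z,\lambda},\pi_\beta)$ are finite. Integration by parts then gives $\pi_{z,\lambda}(\nabla v(\cdot,z))=0$. Therefore $|\pi_\beta(\nabla v(\cdot,z))|\le L_zW_2(\pi_{z,\lambda},\pi_\beta)$.
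\end{proof}

\subsection{Proofs for Section \ref{SecOther}}

\begin{proof}[Proof of Proposition \ref{PropSharp}]
The vector $x$ has mean zero, identity covariance and $\E|x|^4\le Cd^2$, so Assumption \ref{AssData} holds. Use the normalization \eqref{EqNormal}, in which $\nabla V(\theta)=\theta$. We can write
\[
\zeta=-\sigma\Big(t,\ \sqrt{1+t/(2\sqrt n)}\;G\Big),\qquad t=n^{-1/2}\sum_{i=1}^n\omega_i,
\]
with $G$ standard Gaussian and independent of $t$. Put $y=(t^2+|G|^2)/d+s^2|\theta|^2$ and $y'=|t||G|^2/(2d\sqrt n)$. By the symmetry of $t$, the first coordinate of the expectation in \eqref{EqSkew} equals
\begin{equation}\label{EqOdd}
\frac\sigma2\,\E\big[\,|t|\,(\Psi_1(0,y-y')-\Psi_1(0,y+y'))\big].
\end{equation}
Now $\Psi_1(0,y)=\lambda\int_0^\infty e^{-\lambda\rho(y)u}\varphi(u)\,du$ is nonincreasing in $y$. On any fixed interval $[1/4,C]$ its derivative is at most $-c$, uniformly in $\lambda\ge1/\kappa$. The event $\{1/2\le|t|\le4,\ 1/2\le|G|^2/d\le2\}$ has probability at least $c$, by the Paley--Zygmund and Chebyshev inequalities. On this event $y-y'\ge1/4$, because $|t|\le\sqrt n$. So \eqref{EqOdd} is always nonnegative, and it is at least $c\sigma/\sqrt n$ when $s|\theta|\le1$.

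Since $\tpi\le4\tpi_J$, \eqref{EqTail} gives $\tpi(|\theta|^2)\le Cd$. Hence $\tpi(s|\theta|\le1)\ge1/2$. The mean step vanishes at stationarity, so $\tpi(w\theta+e_0)=0$. The error term in \eqref{EqSkew} has mean at most $C$, and $0\le w\le C$. Therefore $\tpi(|\theta_1|)\ge c\sigma/\sqrt n-C$.

Put $W=W_2(\tpi,\pi_\beta)$, where $\pi_\beta=\mathcal N(0,I/\beta)$. Comparing first coordinates gives $W\ge\tpi(|\theta_1|)-\beta^{-1/2}$. Comparing norms gives $\beta^{-1/2}\le W+C$. Thus $2W\ge c\sigma/\sqrt n-C$. In terms of the original parameters, $\sigma/\sqrt n=1/(\eps\sqrt n)=\sqrt{\beta_0}/n$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{PropCost}]
A comparison on a batch of size $n'$ is equivalent to one observation from $\mathcal N(\ip u{\theta_*},1/n')$, for a unit vector $u$ chosen by the algorithm. Let $\P_0$ be the law of the run when $\theta_*=0$, and let $M$ be the expected number of observations under $\P_0$. Let $\P_j$ be the law of the run when $\theta_*$ is $10/\sqrt\beta$ times the $j$th basis vector. The chain rule gives $\sum_j\KL(\P_0\|\P_j)=50M/\beta$.

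Under each of these laws, the hypothesis implies $\sqrt\beta\,\|\hat\theta_j-\theta_{*,j}\|_2\le2$. So the test $\{\sqrt\beta\,\hat\theta_j>5\}$ has both error probabilities at most $4/25$, and $\|\P_0-\P_j\|_{\TV}\ge17/25$. Pinsker's inequality now gives $50M/\beta\ge2(17/25)^2d$, and so $M\ge\beta d/60$.
\end{proof}

\end{document}
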